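\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Hadamard Matrices and the Bad Science Problem for $2<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\ell^p$ bad science problem asks which $n\times n$ matrices with rows of Euclidean length one maximize
\[ \beta_p(A)=\frac1{2^n}\sum_{x\in\{-1,1\}^n}\|Ax\|_p .\]
Fix $2<p<\infty$ and let $n$ be large. We prove that if a Hadamard matrix of order $n$ exists, then the signs of every maximizer form a Hadamard matrix $H$, and the maximizer is within $O(n^{-5/2})$ of $H/\sqrt n$ in Frobenius norm. Up to a factor $1+o(1)$, this $H$ minimizes a combinatorial invariant that does not depend on $p$. Sylvester's matrices are asymptotically the worst Hadamard matrices, while Paley's matrices of order $q+1$ are optimal up to a factor $1+O(n^{-6})$. A weaker structure theorem holds in every large order.
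\end{abstract}

\maketitle

\section{Introduction}
Let $X$ be uniform on $\{-1,1\}^n$. For $A\in\R^{n\times n}$ with rows $a_1,\dots,a_n$ of Euclidean length one, put
\[ \beta_p(A)=\E\|AX\|_p,\qquad \beta_{n,p}=\max_A\beta_p(A). \]
We call $A$ \emph{extremal} if it attains the maximum. The case $p=\infty$ is Steinerberger's bad science matrix problem \cite{St}. The version with finite $p$ is due to Albors et al.\ \cite{A}, who left open the problem of finding the extremal matrices for $2<p<\infty$. That problem is the subject of this paper.

\subsection{Bad Science.} Each number $a_i\cdot X$ is a standardized statistic for testing whether a coin is fair. A scientist who wants to reject a fair coin runs $n$ such tests. For $p=\infty$ only the most extreme outcome is reported. For $2<p<\infty$ all outcomes are pooled, with extra weight on the large ones.

\subsection{Two Sources of Loss.} Jensen's inequality gives $\beta_p(A)^p\le\sum_i\E|a_i\cdot X|^p$. To make the right side large, each row should spread its mass evenly. To lose little in the inequality, $\|AX\|_p$ should fluctuate little, which suggests orthogonal columns. Both effects are weak: for fixed $p$, random sign matrices already achieve $(1-o(1))\beta_{n,p}$. Any finer structure of the extremal matrices is decided by lower order terms.

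\subsection{Hadamard Matrices.} A Hadamard matrix is an $H\in\{-1,1\}^{n\times n}$ with $HH^\top=nI$. One is conjectured to exist whenever $4\mid n$. These matrices solve several extremal problems, for the determinant, the condition number \cite{AJM} and the entrywise $\ell^1$ norm on the orthogonal group \cite{BCS}. In each case they give equality in an elementary inequality, so they all have the same value. Here Jensen's inequality is strict for them, and their values differ.

\subsection{Known Results.} Steinerberger \cite{St} proved $\beta_{n,\infty}\sim\sqrt{2\log n}$. Albors et al.\ \cite{A} showed that for $p=\infty$ the rows of an extremal matrix are normalized centroids of subsets of the cube, and they solved the cases $n\le4$. Sinha \cite{Si} used Hadamard matrices to attain the rate $\sqrt{2\log n}$ explicitly. For finite $p$, it is shown in \cite{A} that the identity is extremal for $p=1$, that orthogonal matrices are extremal for $p=2$, and that $\beta_{n,p}\asymp\sqrt p\,n^{1/p}$ for $p\le\log n$.

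\section{Main Results}
Throughout, $p\in(2,\infty)$ is fixed. The constants $C,c>0$, the threshold $n_0$ and all asymptotic notation depend only on $p$. The \emph{sign pattern} of a matrix records the signs of its entries, with zero counted as positive.

\subsection{Hadamard Theorem and Consequences.}
\begin{theorem}[Hadamard Theorem]\label{T1}
Let $2<p<\infty$ and $n\ge n_0$, and suppose that a Hadamard matrix of order $n$ exists. Then the sign pattern $H$ of every extremal matrix $A$ is a Hadamard matrix, and
\[ \|A-H/\sqrt n\|_F\le Cn^{-5/2},\qquad \beta_{n,p}\le(1+Cn^{-7})\,\beta_p(H/\sqrt n). \]
\end{theorem}

The statement about signs is exact: no pair of rows of $H$ fails to be orthogonal. Every entry of $A$ equals $\pm n^{-1/2}(1+O(n^{-2}))$. In particular, the bad science problem contains the Hadamard conjecture in all large orders.

\begin{corollary}
Let $2<p<\infty$ and $n\ge n_0$, and let $A$ be any extremal matrix. A Hadamard matrix of order $n$ exists if and only if the sign pattern of $A$ is one.
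\end{corollary}

\subsection{Which Hadamard Matrix?} For a Hadamard matrix $H$ of order $n\ge4$, let
\[ T_{ijkl}=\frac1n\sum_{s=1}^nH_{is}H_{js}H_{ks}H_{ls}, \]
and let $\tau(H)$ be the mean of $T_{ijkl}^4$ over distinct $i,j,k,l$. The numbers $n|T_{ijkl}|$ make up the $4$-profile of \cite{CMW}, and they are used to rank experimental designs in \cite{DT}. By Parseval's identity the mean of $T_{ijkl}^2$ is $1/(n-3)$, so
\begin{equation}\label{tau} (n-3)^{-2}\le\tau(H)\le(n-3)^{-1}. \end{equation}
Let $\tau_n$ be the minimum of $\tau$ over the Hadamard matrices of order $n$.

\begin{theorem}[Selection Theorem]\label{T2}
Let $2<p<\infty$ and let $n\to\infty$ through orders of Hadamard matrices. There are numbers $b_{n,p}$ such that, uniformly over Hadamard matrices $H$ of order $n$,
\[ \beta_p(H/\sqrt n)=b_{n,p}\Big(1-(\kappa_p+o(1))\frac{\tau(H)}{n^4}\Big), \]
where $\kappa_p=(p-1)(2p-1)(3p-1)(p-2)^4/36$. The sign pattern $H$ of every extremal matrix satisfies $\tau(H)\le(1+o(1))\tau_n$.
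\end{theorem}

The two classical families lie at opposite ends of \eqref{tau}.

\begin{corollary}\label{C2}
Let $2<p<\infty$ and $n\ge n_0$.
\begin{enumerate}
\item If $n-1\equiv3\pmod4$ is a prime power, then the Paley matrix $H$ has $\tau(H)\le(4+o(1))n^{-2}$ and $\beta_p(H/\sqrt n)\ge(1-Cn^{-6})\beta_{n,p}$.
\item If $n=2^k$, then the Sylvester matrix $H$ maximizes $\tau$ and has $\beta_p(H/\sqrt n)\le(1-cn^{-5})\beta_{n,p}$. It is not the sign pattern of an extremal matrix.
\end{enumerate}
\end{corollary}

\subsection{Other Orders.} Let $\eta_n$ be the minimum of $\|MM^\top-nI\|_F$ over $M\in\{-1,1\}^{n\times n}$.

\begin{theorem}[All Large Orders]\label{T3}
Let $2<p<\infty$ and $n\ge n_0$. Every extremal matrix $A$, with sign pattern $H$, satisfies
\[ \|AA^\top-I\|_F+\|A-H/\sqrt n\|_F\le C(\eta_n/n+n^{-5/2}). \]
\end{theorem}

A corner of a Hadamard matrix of order $n+s\le2n$ gives $\eta_n\le n\sqrt{2s}$. Paley's constructions \cite{P} and the prime gap bound of \cite{BHP} allow $s=O(n^{0.525})$. The right side is therefore $O(n^{0.27})$, while $\|A\|_F=\sqrt n$. Under the Hadamard conjecture it is $O(1)$.

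Some questions remain. We do not determine $\tau_n$ or decide when an extremal matrix equals $H/\sqrt n$ exactly. Our estimates are not uniform in $p$ and do not cover $p=\infty$.

\section{Proofs}
We express $\beta_p(A)$ through joint moments of boundedly many rows and apply an Edgeworth expansion to each moment. The singularity of $|y|^p$ at zero produces lattice terms, which we treat by periodizing in Fourier space, as in Esseen \cite{E}. A sign pattern that is not Hadamard turns out to lose at least $cn^{-3}$ in relative terms, so we first work to precision $o(n^{-3})$. Near a Hadamard matrix we then work to precision $o(n^{-6})$.

\subsection{Notation}
Let $n$ be large and $\eps=\min(p-2,1)/20$. We write $x\lesssim y$ for $x\le(\log n)^Cy$, and $x=O^*(y)$ for $|x|\lesssim y$. All error terms are uniform in the matrices involved. An event is \emph{rare} if its probability is at most $e^{-c\log^2n}$. Rare events contribute $O(n^{-100})$ to every expectation below, and we omit these contributions.

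Let $G$ be a standard Gaussian, $\gamma=\E|G|^p$ and $m_n=\E|n^{-1/2}\sum_jX_j|^p$. Put
\[ Y=AX,\qquad S=\frac1n\sum_i|Y_i|^p,\qquad \Phi(s)=s^{1/p},\qquad F(A)=\E\Phi(S), \]
so that $\beta_p(A)=n^{1/p}F(A)$. The symbol $\av$ denotes an average over tuples of distinct rows. Let $B=A^\top A$ and
\begin{gather*}
q_i=\|a_i\|_4^4,\qquad e_i=q_i-\frac1n=\sum_j\Big(A_{ij}^2-\frac1n\Big)^2,\qquad R_{ik}=a_i\cdot a_k,\\
D=\av e_i+\av R_{ik}^2,\qquad \Omega=\frac1{n(n-1)}\sum_{j\ne l}B_{jl}^2 .
\end{gather*}
We have $\|AA^\top-I\|_F=\|B-I\|_F$ and $\sum_j(B_{jj}-1)^2\le n^2\av e_i$. It follows that
\begin{equation}\label{id}
\begin{gathered}
\Omega\le\av R_{ik}^2\le\Omega+2\av e_i,\\
\av\Big(R_{ik}^2-\sum_jA_{ij}^2A_{kj}^2\Big)=\Omega-\frac1n+\frac{\av e_i}{n-1}.
\end{gathered}
\end{equation}
Let $H$ be the sign pattern of $A$. Put $U=H/\sqrt n$ and $\Delta=A-U$, with rows $u_i$ and $\Delta_i$. Since $|A_{ij}^2-1/n|\ge|\Delta_{ij}|\max(|\Delta_{ij}|,n^{-1/2})$,
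\begin{equation}\label{dist}
\|\Delta_i\|_2^2\le ne_i,\qquad\|\Delta_i\|_4^4\le e_i,\qquad\|\Delta\|_F^2+\|AA^\top-I\|_F^2\le n^2D.
\end{equation}

Fix a smooth even $\zeta:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set
\[ f(y)=(|y|^p-\gamma)\,\zeta(y/\log n),\qquad Z=\frac1n\sum_if(Y_i). \]
By Hoeffding's inequality, $Z=S-\gamma$ off a rare event. The functions $f,f',f''$ are $O^*(1)$. With the convention $f(y)=\int\hat f(t)e^{\mathrm{i}ty}dt$, the usual decay for a power singularity gives
\begin{equation}\label{decay} |\hat f^{(s)}(t)|\lesssim(1+|t|)^{-p-1-s},\qquad s=0,1,2. \end{equation}

Flipping $X_j$ changes $Z$ by $\pm\frac2n\sum_iA_{ij}f'(Y_i)+O^*(B_{jj}/n)$. The squares of these changes sum to $O^*(\|A\|_\op^2/n)$. A function on the cube for which this sum is always at most $v$ has tails $2e^{-ct^2/v}$ about its mean \cite[Section 5.2]{BLM}. So for any matrix with rows of length at most one,
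\begin{equation}\label{conc} |Z-\E Z|\lesssim\|A\|_\op/\sqrt n\quad\text{off a rare event.} \end{equation}

\subsection{Two Lemmas on Rows and Signs}
\begin{lemma}\label{Lrow}
For large even $n$ and every unit vector $a\in\R^n$,
\[ \E|a\cdot X|^p\le m_n-c\,(\|a\|_4^4-1/n). \]
Consequently $\E|a\cdot X|^p\le\gamma-c\|a\|_4^4$ in every dimension.
\end{lemma}
\begin{proof}
The second claim follows by appending zeros and letting $n\to\infty$. For $p>3$ the first claim is Jakimiuk's diagonal stability theorem \cite{J}. For $2<p<4$ we use Haagerup's method \cite{H}. Put $x_j=a_j^2$. The identity $|y|^p=C_p\int_0^\infty(\cos ty-1+t^2y^2/2)t^{-p-1}dt$ and the weighted AM--GM inequality give $\E|a\cdot X|^p\le\sum_jx_j\psi(x_j)$, where
\[ \psi(x)=\gamma-C_px^{p/2}I_p(1/x),\qquad I_p(s)=\int_0^\infty\big(e^{-su^2/2}-|\cos u|^s\big)\frac{du}{u^{p+1}}. \]
For even $n$ we have $\psi(1/n)=m_n$.

The function $I_p$ is holomorphic for $\operatorname{Re}s>0$. The range $u\ge1$ contributes $O(1)$, and $\log\cos u=-u^2/2-u^4/12+O(u^6)$ for $u\le1$. Hence $I_p(s)=(c+o(1))s^{p/2-1}$ as $s\to\infty$ with $|\arg s|\le\pi/4$. Cauchy's estimates give $\psi'(x)\to-c'<0$ and $x\psi''(x)\to0$ as $x\downarrow0$. So $x\psi(x)$ is strongly concave on some interval $[0,x_0]$, which proves the claim when $\max x_j\le x_0$. In the remaining cases it suffices to show $\E|a\cdot X|^p\le\gamma-c$, because $m_n\to\gamma$.

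If $\max x_j>2^{-1/2}$, then $\E(a\cdot X)^4<2$, and H\"older's inequality gives $\E|a\cdot X|^p\le2^{p/2-1}<\gamma$.

If $x_0<\max x_j\le2^{-1/2}$, it is enough to know that $I_p(s)>0$ for $s\ge\sqrt2$. Haagerup proved $I_{p'}(s)\ge0$ for $2<p'<3$ and $s\ge\sqrt2$ (see also \cite{M}). To make this strict, take such a $p'<p$ and let $u_0\in(\pi/2,2)$ solve $|\cos u_0|=e^{-u_0^2/2}$. The integrand of $u_0^pI_p(s)-u_0^{p'}I_{p'}(s)$ is
\[ \big(e^{-su^2/2}-|\cos u|^s\big)\cdot\big((u_0/u)^p-(u_0/u)^{p'}\big)/u . \]
It is positive near zero, and it is negative only where $u>4$ and $|\cos u|<e^{-u^2/2}$. Moving from such a point to $u+\pi/2$ makes the integrand positive. The first factor grows in absolute value at least tenfold, and the second shrinks at most fourfold. So the integral is positive.
\end{proof}

The next proof is an uncertainty principle in the style of Donoho and Stark \cite{DS}.

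\begin{lemma}[Gap Lemma]\label{Lgap}
If $H\in\{-1,1\}^{n\times n}$ is not Hadamard, then $\|HH^\top-nI\|_F^2\ge n/2$.
\end{lemma}
\begin{proof}
The symmetric integer matrices $E=H^\top H-nI$ and $E'=HH^\top-nI$ have equal Frobenius norms, and $HE=E'H$. We may assume $\|E\|_F\le n/2$. Suppose that $E$ has $k$ nonzero columns and that the sparsest of them, $v$, has $d$ nonzero entries. Define $k',d'$ in the same way for $E'$. Since $\|Hv\|_2^2\ge n\|v\|_2^2/2$ and $\|Hv\|_\infty^2\le d\|v\|_2^2$, the vector $Hv$ has at least $n/(2d)$ nonzero entries. It is a column of $E'H$, so $k'd\ge n/2$. By symmetry $kd'\ge n/2$. Therefore $\|E\|_F^4\ge kd\cdot k'd'\ge n^2/4$.
\end{proof}

\subsection{Expansion of Joint Moments}
Fix distinct rows $i_1,\dots,i_k$ with $k\le40$. For a multi-index $\alpha$ let
\[ Q_\alpha=\sum_j\prod_{r=1}^kA_{i_rj}^{\alpha_r}. \]
A \emph{factor} is either a $Q_\alpha$ with $|\alpha|\ge4$ even, or an inner product $R_{i_ri_s}$ with $r\ne s$, which is a $Q_\alpha$ with $|\alpha|=2$. Its \emph{weight} is $|\alpha|/2-1$. A \emph{monomial} $\m$ is a product of factors. Its weight is the sum of their weights, and $\deg\m$ is the sum of their multi-indices. We call $\m$ \emph{even} if all entries of $\deg\m$ are even. We write $R,Q_4,Q_{22},Q_{1111}$ for factors with the indicated nonzero exponents. A pair of distinct rows is \emph{bad} if $|R_{ik}|>n^{-\eps}$.

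With $b_j=\sum_r\xi_rA_{i_rj}$, the characteristic function of $(Y_{i_r})_r$ is $\chi(\xi)=\prod_j\cos b_j$. Expanding $\log\cos$ gives the Taylor series
\begin{equation}\label{series}
e^{\sum_r\xi_r^2/2}\chi(\xi)=\exp\Big(-\sum_{r<s}R_{i_ri_s}\xi_r\xi_s-\frac1{12}\sum_jb_j^4-\cdots\Big)=\sum_\m c_\m\,\m\,\xi^{\deg\m}.
\end{equation}
The $c_\m$ are absolute constants. For $R^2$, $Q_{22}$ and $Q_{1111}^4$ they are $1/2$, $-1/2$ and $2/3$. From now on, sums over $\m$ are restricted to total degree at most $50/\eps$.

\begin{lemma}\label{Lexp}
Suppose that the tuple has no bad pair and that $q=\max_rq_{i_r}\le n^{-1/3}$. Let $f_1,\dots,f_k$ be even functions with $|\hat f_r(t)|\lesssim(1+|t|)^{-p-1}$. Then
\[ \E\prod_rf_r(Y_{i_r})=\sum_{\m\ \mathrm{even}}c_\m\,\m\prod_r\int\hat f_r(t)\,t^{\deg_r\m}e^{-t^2/2}dt+O(n^{-20})+O^*(q^{p/2}). \]
The last error is absent if every $\hat f_r$ vanishes for $|t|>cq^{-1/2}$.
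\end{lemma}
\begin{proof}
The left side is $\int\chi(\xi)\prod_r\hat f_r(\xi_r)\,d\xi$. The region $\|\xi\|_\infty>cq^{-1/2}$ contributes $O^*(q^{p/2})$. Elsewhere, $|\cos b|\le e^{-b^2/2+b^4/6}$ and $\sum_jb_j^4\le Cq|\xi|^4$ give $|\chi(\xi)|\le e^{-|\xi|^2/4}$. So we may restrict to $|\xi|\le\log n$. The function \eqref{series} is $O(1)$ for complex $|\xi|\le n^{\eps/2}$. By Cauchy's estimates, truncating its series costs $O^*(n^{-25})$ when $|\xi|\le\log n$. Now extend the Gaussian integrals to $\R^k$. Terms that are not even integrate to zero.
\end{proof}

For degree $2l$, the integral in the lemma is $(-1)^l\E f_r(G)\mathrm{He}_{2l}(G)$, where $\mathrm{He}$ denotes the Hermite polynomials. For $f_r=f$ and degrees $0,2,4$, its values up to $O(n^{-100})$ are
\begin{equation}\label{herm} 0,\qquad-p\gamma,\qquad p(p-2)\gamma. \end{equation}
In particular $|\E f(Y_i)|\lesssim q_i$ when $q_i\le n^{-1/3}$, and $|m_n-\gamma|\lesssim1/n$.

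For an arbitrary pair of rows we use a cruder estimate. Since $|\chi-\prod_je^{-b_j^2/2}|\le\min(2,\sum_jb_j^4)\le C\sqrt{q_i+q_k}\,|\xi|^2$,
\begin{equation}\label{pair} \E f(Y_i)f(Y_k)=K(R_{ik})+O^*(\sqrt{q_i+q_k}). \end{equation}
Here $K(R)$ is the covariance of $|G|^p$ and $|G'|^p$ for standard Gaussians with correlation $R$. Its Hermite expansion shows that $\frac12p^2\gamma^2R^2\le K(R)\le CR^2$.

\subsection{First Bounds for Extremal Matrices}
\begin{lemma}\label{Lfirst}
There is $K_0\ge1$ such that every extremal matrix satisfies
\begin{equation}\label{adm} \max_iq_i+\av R_{ik}^2\le(\log n)^{K_0}/n. \end{equation}
\end{lemma}
\begin{proof}
For a normalized random sign matrix, the $Y_i$ are independent once we also average over the matrix. Since $\Phi(s)\ge\Phi(\gamma)+\Phi'(\gamma)(s-\gamma)-C(s-\gamma)^2$, an extremal $A$ has $F(A)\ge\Phi(\gamma)-O^*(1/n)$. On the other hand, $\Phi(S)\le\Phi(\gamma)+\Phi'(\gamma)Z-(\log n)^{-C}Z^2$ off a rare event. With Lemma \ref{Lrow} this gives
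\[ \av q_i+\E Z^2\lesssim1/n. \]
By \eqref{pair}, $\av R_{ik}^2\lesssim n^{-1/2}$. Hence $\|A\|_\op^2\lesssim n^{3/4}$, and \eqref{conc} gives $Z=o(1)$ off a rare event.

Replace row $i$ by a normalized random sign vector. The new coordinate $Y'$ is independent of $X$. Off a rare event, $n\Phi(S)$ changes by
\[ (f(Y')-f(Y_i))(\Phi'(\gamma)+\Phi''(\gamma)Z)+O^*(Z^2+1/n). \]
The expected change is not positive, so Lemma \ref{Lrow} yields
\begin{equation}\label{repl} cq_i+|\Phi''(\gamma)|\,\E Zf(Y_i)\lesssim1/n. \end{equation}
By Cauchy--Schwarz, $q_i\lesssim n^{-1/2}$ for every $i$. It follows that for all $k\ne i$,
\[ \E f(Y_i)f(Y_k)\ge cR_{ik}^2-O^*\big(\sqrt{q_iq_k}+(q_i+q_k)^{1+\eps}\big). \]
For bad pairs this comes from \eqref{pair}. For the other pairs use Lemma \ref{Lexp}. By \eqref{herm}, only monomials involving both rows contribute. They are $R^2$, higher powers of $R$, the factor $Q_{22}\le\sqrt{q_iq_k}$, and monomials bounded by $|R|q+q^{3/2}$.

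Averaging over $k$ and inserting the result in \eqref{repl}, we get
\[ q_i+\frac1n\sum_{k\ne i}R_{ik}^2\lesssim\sqrt{q_i/n}+q_i^{1+\eps}+1/n. \]
Since $q_i\lesssim n^{-1/2}$, this implies \eqref{adm}.
\end{proof}

Call a matrix with unit rows \emph{admissible} if it satisfies \eqref{adm}. Such a matrix has $\|A\|_\op^2\le1+n\sqrt D\lesssim\sqrt n$ and $|\E Z|\lesssim1/n$. So off a rare event
\begin{equation}\label{Zsmall} |Z|\lesssim\|A\|_\op/\sqrt n\lesssim n^{-1/4}. \end{equation}

Put $L=\sqrt n/(\log n)^{K_0}$ and split $f=g+h$, where $\hat g(t)=\hat f(t)\zeta(t/L)$. Split $Z=Z_g+Z_h$ accordingly. By \eqref{decay} and integration by parts, $|h^{(s)}(y)|\lesssim L^{s-p}(1+L|y|)^{-2}$ for $s\le2$. Esseen's concentration inequality bounds the probability that $Y_i$ lies in a given interval of length $1/L$ by $CL^{-1}\int_{-L}^L|\chi|\le C/L$. Therefore
\begin{equation}\label{hb} \|h^{(s)}\|_\infty\lesssim n^{(s-p)/2},\qquad\E|h^{(s)}(Y_i)|\lesssim n^{(s-p-1)/2},\qquad s=0,1,2. \end{equation}
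The same proof works for rows of length in $[1/2,1]$ with $q_i\le(\log n)^{K_0}/n$.

Let $P(z)=\sum_{d=2}^{40}\Phi^{(d)}(\gamma)z^d/d!$. By \eqref{Zsmall}, every admissible matrix satisfies
\begin{equation}\label{master} F(A)=\Phi(\gamma)+\Phi'(\gamma)(\E S-\gamma)+J(A)+W(A)+O(n^{-10}), \end{equation}
with \emph{smooth part} $J=\E P(Z_g)$ and \emph{rough part} $W=\E P(Z)-\E P(Z_g)$.

\subsection{Averages of Monomials}
A quantity is \emph{universal} if it does not depend on the matrix. It may depend on $n$, $p$ and $\m$. We denote such quantities by $\mathsf u$, whose value may change from line to line. For a set $I$ of positions, let $T_I=\frac1n\sum_j\prod_{r\in I}H_{i_rj}$. A factor of weight $w$ satisfies $Q_\alpha(U)=n^{-w}T_I$, where $I$ is the set of positions at which $\alpha$ is odd.

\begin{lemma}\label{Lmon}
Let $A$ be admissible. Then $\av Q_4$ and $\av Q_{22}$ equal $1/n+O(D)$. Every other even monomial of positive weight has $\av\m=\mathsf u+o(D+n^{-3})$.
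\end{lemma}
\begin{proof}
The first claim follows from the definition of $e_i$ and \eqref{id}. Let $e=\sum_re_{i_r}\lesssim1/n$. For a factor of weight $w\ge1$, \eqref{dist} gives
\begin{equation}\label{QT} |Q_\alpha-n^{-w}T_I|\le C(n^{1/2-w}\sqrt e+e^{(w+1)/2})\lesssim\sqrt{e/n}. \end{equation}
If $\alpha$ is even, expand instead in the numbers $A_{ij}^2-1/n$. They sum to zero along each row, so the linear terms vanish and
\begin{equation}\label{Qeven} |Q_\alpha-n^{-w}|\lesssim e\,n^{-(w-1)/2}. \end{equation}

For $|I|=2$ we have $\av T_I^2\le CnD$, because $|u_i\cdot u_k-R_{ik}|\le\|\Delta_i\|_2+\|\Delta_k\|_2$. For $|I|=4$, the sum of $T_I^2$ over all quadruples is $n^{-2}\sum_{j,l}(H^\top H)_{jl}^4=n^3+O(n^5D)$. Removing the quadruples with a repeated row gives $\av T_I^2=1/n+O(n^{-2}+nD)$.

Put $\tilde Q_\alpha=Q_\alpha-n^{-w}$ if $\alpha$ is even, and $\tilde Q_\alpha=Q_\alpha$ otherwise. The estimates above show that $\av\tilde Q_\alpha^2=o(D+n^{-3})$, with two exceptions:
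\[ \av R^2\le D,\qquad\av Q_{1111}^2=n^{-3}+o(D+n^{-3}). \]
Expand $\m$ into products of $\tilde Q$'s and powers of $1/n$. A term with no $\tilde Q$ is universal. In a term with one $\tilde Q_\alpha$, the index $\alpha$ is even. Since $\m$ is not $Q_4$ or $Q_{22}$, the average of this term is $o(D)$ by \eqref{Qeven}. Terms with two $\tilde Q$'s average to $o(D+n^{-3})$ by Cauchy--Schwarz and evenness, except for $Q_{1111}^2$, which was just computed. A term with three or more contains a power of $1/n$ or a $\tilde Q$ that is uniformly $O^*(1/n)$. Apply Cauchy--Schwarz to two of the others.
\end{proof}

Call a matrix $V$ \emph{tangent} if its rows satisfy $V_i\cdot u_i=0$. Write $\partial_r$ for the derivative at $U$ when only row $i_r$ moves, in the direction $V_{i_r}$. For a factor of weight $w$,
\begin{equation}\label{var} |\partial_rQ_\alpha|\le Cn^{-w}\|V_{i_r}\|_2,\qquad\av(\partial_rR)^2\le2\|U\|_\op^2\|V\|_F^2/n^2. \end{equation}

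\begin{lemma}\label{Lhad}
Let $H$ be Hadamard, $V$ tangent and $\m$ even. Then $|\av\partial_r\m|\le Cn^{-9/2}\|V\|_F$. Moreover $\av\m(U)=\mathsf u+O(n^{-9/2}\tau(H))$, unless $\m=Q_{1111}^4$, in which case $\av\m(U)=n^{-4}\tau(H)$.
\end{lemma}
\begin{proof}
We first show that if $\m$ has at most three factors, then $\av\m(U)$ is universal and $\av\partial_r\m=0$. We treat three factors; fewer are handled in the same way. Write $\m$ as a sum over columns $j_1,j_2,j_3$. Let $x(i)$ be the class of $(H_{ij_1},H_{ij_2},H_{ij_3})$ in the group $\{\pm1\}^3/\{\pm(1,1,1)\}$. Distinct columns are orthogonal, so $x(i)$ is equidistributed over a subgroup determined by which of the $j_t$ coincide.

The summand is a constant times $\prod_s\pi_s(x(i_s))$. The $\pi_s$ are characters of this group because $\m$ is even. Their product is trivial because every $|\alpha|$ is even. So the summand is unchanged when all $x(i_s)$ are multiplied by the same element. Its average, even conditioned on $i_r=i$, therefore depends only on $n$ and on the coincidences among the $j_t$. This proves universality. Differentiation multiplies the summand by a fixed linear combination of the ratios $V_{i_rj_t}/U_{i_rj_t}$. Hence $\av\partial_r\m$ is a multiple of $\sum_{i,j}V_{ij}/U_{ij}=n\sum_iV_i\cdot u_i=0$.

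Now let $\m$ have at least four factors and weight $w$. If $w\ge4$, the derivative bound follows from \eqref{var}. If $\m$ has two factors $R$, then $\partial_r\m=0$. Otherwise it has one factor $R$ and three factors of weight one. Then $|\partial_r\m|\le n^{-3}|\partial_rR||T_I|$ for some $I$ of size $2$ or $4$. Cauchy--Schwarz and $\av T_I^2\le1/(n-3)$ give the bound.

For the value, write $\tau=\tau(H)$ and $\m(U)=n^{-w}T_{I_1}\cdots T_{I_v}$ with all $I_t$ nonempty. If some $|I_t|=2$ it vanishes, and if $v\le3$ its average is universal. So assume that all $|I_t|\ge4$ and $w\ge v\ge4$. Recall that $\tau\ge n^{-2}$.
\begin{itemize}
\item If $w\ge7$, then $|\m|\le n^{-7}$.
\item If $w=6$, two of the sets have size four, so $\av|\m|\le Cn^{-7}$.
\item If $w=5$, three of the sets have size four, so $\av|\m|\le n^{-5}\tau^{3/4}\le n^{-9/2}\tau$.
\end{itemize}
If $w=4$, there are four sets, all of size four. Either they coincide and $\m=Q_{1111}^4$, or some position $s$ lies in exactly two of them, say $I_1$ and $I_2$. In the latter case $\sum_{i_s=1}^nT_{I_1}T_{I_2}=T_{I_1\triangle I_2}$. The average over the allowed values of $i_s$ is thus
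\[ \frac{n^{-4}}{n-k+1}\Big(T_{I_1\triangle I_2}T_{I_3}T_{I_4}-\sum_{r\ne s}T_{I_1}T_{I_2}T_{I_3}T_{I_4}\big|_{i_s=i_r}\Big). \]
The first product has a universal average. Each of the others is zero or has average at most $\tau$ in absolute value, by H\"older's inequality.
\end{proof}

Given $A$, we always take $V_i=\Delta_i+\frac12\|\Delta_i\|_2^2u_i$. This is the tangent part of $\Delta$, so $\|V\|_F\le n\sqrt D$.

\subsection{The Smooth Part}
Let $\lambda=(p-1)\gamma^{1/p}/4$.

\begin{lemma}\label{Lsm}
Let $A$ be admissible.
\begin{enumerate}
\item $J(A)=\mathsf u-\lambda\Omega-\Theta+o(D+n^{-3})$, where $0\le\Theta\le CD$.
\item If $H$ is Hadamard and $D\le n^{-3}$, then
\begin{gather*}
J(A)-J(U)=-\lambda\Omega+o(D)+O(n^{-7/2}\sqrt D+n^{-10}),\\
J(U)=\mathsf u-(\kappa_p\gamma^{1/p}+o(1))\,n^{-4}\tau(H).
\end{gather*}
\end{enumerate}
\end{lemma}
\begin{proof}
Expand $\E Z_g^d$ as an average over $d$-tuples of rows and group equal rows. A pattern with $k$ distinct rows, of multiplicities $d_1,\dots,d_k$, contributes $n^{k-d}(1+O(1/n))\av\E\prod_rg(Y_{i_r})^{d_r}$. The Fourier transform of $g^{d_r}$ is supported in $[-80L,80L]$. If there are no bad pairs, Lemma \ref{Lexp} therefore gives
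\begin{equation}\label{Jexp} J=\sum_{\m\ \mathrm{even}}\sigma_\m\av\m+O(n^{-10}) \end{equation}
with universal $\sigma_\m=O(1)$. Here we identify monomials that differ by a relabeling of positions.

The values \eqref{herm} also hold for $g$. So, up to $O(1/n)$, a monomial involving exactly $k$ rows gets its coefficient from the pattern with $d=k$ distinct rows. In particular $\sigma_1$ and $\sigma_{Q_4}$ are $O(1/n)$. Up to $O(1/n)$ we also have
\begin{gather*}
\sigma_{R^2}=-\sigma_{Q_{22}}=\tfrac14\Phi''(\gamma)p^2\gamma^2=-\lambda,\\
\sigma_{Q_{1111}^4}=\tfrac1{36}\Phi^{(4)}(\gamma)\,(p(p-2)\gamma)^4=-\kappa_p\gamma^{1/p}.
\end{gather*}
By \eqref{id}, the monomials $1,R^2,Q_{22},Q_4$ together contribute $\mathsf u-\lambda\Omega+O(D/n)$. The other even monomials of weight zero have at least three factors and contribute $O(n^{-\eps}D)$. Lemma \ref{Lmon} handles the rest. This proves (1), with $\Theta=0$, when there are no bad pairs.

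In general, the proportion of bad pairs is $\varpi\le n^{2\eps}D$. Each row lies in at most $n^{2\eps}\|A\|_\op^2\lesssim n^{1/2+2\eps}$ of them. Tuples with no bad pair are treated as above. For the constant monomial and for monomials of positive weight, restricting to these tuples changes the contribution by $O^*(\varpi/n)=o(D)$.

For $d=2$, apply \eqref{pair} and \eqref{hb} to the bad pairs. Up to $O^*(\varpi n^{-1/2})=o(D)$, they supply the missing part of the $R^2$ term and an additional term $-\Theta$, where
\[ \Theta=\frac{|\Phi''(\gamma)|}{2n^2}\sum_{(i,k)\ \mathrm{bad}}\Big(K(R_{ik})-\frac12p^2\gamma^2R_{ik}^2\Big)\in[0,CD]. \]
For $d\ge3$, the $d$-tuples that are bad at two or more pairs of positions have proportion $O^*(\varpi n^{2\eps-1/2})=o(D)$. Those that are bad at one prescribed pair of positions contribute
\[ n^{-2}\sum_{(i,k)\ \mathrm{bad}}\E\,g(Y_i)g(Y_k)Z_g^{d-2}=O^*(\varpi n^{-1/4})=o(D), \]
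by \eqref{Zsmall} and \eqref{hb}. This completes (1).

In (2) there are no bad pairs, so \eqref{Jexp} applies to both $A$ and $U$. The formula for $J(U)$ follows from Lemma \ref{Lhad}. For the difference, the monomials of weight zero and $Q_4,Q_{22}$ contribute $-\lambda\Omega+o(D)$, as above. Any other even monomial of weight one vanishes at $U$. It either has two factors $R$, or equals $RQ_\alpha$ with $Q_\alpha(U)=0$. In both cases its average at $A$ is $o(D)$, by \eqref{QT}.

Finally, $e_i\le n^{-2}$ gives $|A_{ij}|\le2/\sqrt n$. For weight at least two, Taylor's theorem then gives
\[ \Big|\m(A)-\m(U)-\sum_r\partial_r\m\Big|\le Cn^{-2}\sum_r\|\Delta_{i_r}\|_2^2. \]
The right side has average $O(D/n)$, and Lemma \ref{Lhad} bounds $\av\partial_r\m$.
\end{proof}

\subsection{The Rough Part}
We first evaluate $W$ and its derivative at sign matrices.

\begin{lemma}\label{Llat}
Let $n$ be even, let $U=H/\sqrt n$ have no bad pairs, and let $V$ be tangent. Let $\nu=2$, or let $\nu=4$ and assume that $H$ is Hadamard. Then
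\begin{align*}
W(U)&=\sum_{\m\ \mathrm{even}}\rho_\m\av\m(U)+o(n^{-3\nu/2}),\\
\frac{d}{dt}W(U+tV)\Big|_{t=0}&=\sum_{\m\ \mathrm{even}}\sum_r\rho_{\m,r}\av\partial_r\m+O(n^{-3\nu/2}\|V\|_F).
\end{align*}
For each $\nu$ the coefficients are universal and $O^*(n^{-p/2})$.
\end{lemma}
\begin{proof}
Group equal rows as before. Then $W$ is a combination, with bounded universal coefficients, of boundedly many terms $\av\int\Psi\chi$, where
\[ \Psi(\xi)=\prod_r\widehat{f^{d_r}}(\xi_r)-\prod_r\widehat{g^{d_r}}(\xi_r). \]
The function $\Psi$ is even in each variable and satisfies
\begin{equation}\label{Psi} |\Psi(\xi)|\lesssim\prod_r(1+|\xi_r|)^{-p-1},\qquad|\Psi(\xi)|\lesssim\|h\|_1\lesssim n^{-(p+1)/2}. \end{equation}
We have $\partial_r\chi=\xi_r\theta_r$, where
\[ \theta_r(\xi)=\mathrm{i}\,\E\big[(V_{i_r}\cdot X)e^{\mathrm{i}\sum_s\xi_sY_{i_s}}\big]=-\sum_jV_{i_rj}\sin b_j\prod_{l\ne j}\cos b_l. \]
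With $\Gamma(\xi)=\sum_j\sin^2b_j$, we get $|\chi|\le e^{-\Gamma/2}$ and $|\theta_r|\le C\|V_{i_r}\|_2e^{-\Gamma/4}$.

For $\nu=2$ let $\Lambda=\pi\sqrt n\,\mathbb Z^k$. For $\nu=4$ let $\Lambda$ consist of the vectors $\frac\pi2\sqrt n\,z$ with $z\in\mathbb Z^k$ and $\sum_rz_r$ even. Each $\sqrt n\,Y_i$ is an even integer, and in the Hadamard case $4$ divides $\sqrt n(Y_i\pm Y_l)$. Hence $\chi$ and $\theta_r$ are $\Lambda$-periodic. The function $\Gamma$ is $\Lambda$-periodic as well.

\emph{Away from $\Lambda$.} The function $\sqrt\Gamma$ is even and subadditive, and $\Gamma(\xi)\le2|\xi|^2$. Also $\Gamma(\xi)\ge c|\xi|^2$ when $\|\xi\|_\infty\le\sqrt n/k$. If $\xi_0$ minimizes $\Gamma$ on a cube of side $\sqrt n/k$, then $4\Gamma(\xi)\ge\Gamma(\xi-\xi_0)\ge c|\xi-\xi_0|^2$ on that cube. So $e^{-\Gamma/4}$ has integral $O(1)$ over every such cube.

Call a coordinate \emph{large} if $|\xi_r|>c_1\sqrt n$, where $c_1$ is a small constant. Summing \eqref{Psi} over cubes shows that the region with at least $\nu$ large coordinates contributes $O^*(n^{-\nu(p+1)/2})$ to the value. Its contribution to the derivative has an extra factor $\sqrt n\av\|V_i\|_2\le\|V\|_F$. Since $p>2$, both fit in the stated errors.

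Suppose that fewer than $\nu$ coordinates are large, and obtain $\xi'$ by setting the others to zero. Let $t_1,t_2,t_3$ be the large coordinates divided by $\sqrt n$, padded with zeros. Then $\Gamma(\xi')=n\sin^2t_1$ if $\nu=2$. If $\nu=4$, orthogonality gives
\[ \Gamma(\xi')=\frac n4\sum_{\pm,\pm}\sin^2(t_1\pm t_2\pm t_3). \]
These expressions vanish only for $\xi'\in\Lambda$. For small $c_1$, compactness and subadditivity give $\Gamma(\xi)\ge cn$ whenever $\operatorname{dist}(\xi,\Lambda)\ge\sqrt n/k$. Together with the local lower bound, this shows that $\Gamma(\xi)\ge c\log^2n$ unless $\operatorname{dist}(\xi,\Lambda)\le\log n$. So only these last points matter.

\emph{Near $\Lambda$.} By periodicity, what remains of the value and of the derivative is
\[ \int_{|\xi|\le\log n}\chi(\xi)\sum_{\ell\in\Lambda}\Psi(\xi+\ell)\,d\xi,\qquad\sum_r\int_{|\xi|\le\log n}\theta_r(\xi)\sum_{\ell\in\Lambda}(\xi_r+\ell_r)\Psi(\xi+\ell)\,d\xi. \]
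Both lattice sums are universal, and they are $O^*(n^{-p/2})$ by \eqref{Psi}. Insert \eqref{series} in the first integral. Since $V$ is tangent, differentiating \eqref{series} shows that $e^{\sum\xi_s^2/2}\theta_r$ has Taylor series $\sum c_\m(\partial_r\m)\xi^{\deg\m}/\xi_r$. This function is $O(n^{\eps/2}\|V_{i_r}\|_2)$ for complex $|\xi|\le n^{\eps/2}$. So both series can be truncated as in Lemma \ref{Lexp}. The first lattice sum is even in every variable. The second is odd in $\xi_r$ and even in the others. Hence only even monomials survive.
\end{proof}

\begin{lemma}\label{Lro}
Let $A$ be admissible.
\begin{enumerate}
\item $|W(A)|\lesssim n^{-10\eps}(n^{-2}+D)$.
\item If $n$ is even and $D\le n^{-2-3\eps}$, then $D(U)\le CD$ and $W(A)=\mathsf u+o(D+n^{-3})$.
\item If $H$ is Hadamard and $D\le n^{-3}$, then $W(U)=\mathsf u+o(n^{-4}\tau(H))$ and
\[ W(A)-W(U)=o(D)+O(n^{-7/2}\sqrt D+n^{-10}). \]
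\end{enumerate}
\end{lemma}
\begin{proof}
Since $P'(0)=0$, \eqref{Zsmall} and \eqref{hb} give
\[ |W|\lesssim\E(|Z|+|Z_h|)|Z_h|\lesssim n^{-(p+2)/2}\|A\|_\op. \]
As $\|A\|_\op\le\|A\|_\op^4\le2+2n^2D$, this proves (1).

Suppose that $D\le n^{-2-3\eps}$. By \eqref{dist}, the matrices $U+t\Delta$, $0\le t\le1$, have operator norm at most $2$ and row lengths in $[1/2,1]$. Hence $\|UU^\top-I\|_F\le Cn\sqrt D$. Thus $D(U)\le CD$ and $U$ has no bad pairs.

Put $\delta^2=\av\|\Delta_i\|_2^2\le nD$. Along the segment, \eqref{hb} holds and $|\E Z|\lesssim1/n+\delta\lesssim n^{-1/2}$. For each $t$, off a rare event, we have $|Z|\lesssim n^{-1/2}$ and $|\Delta_i\cdot X|\lesssim\|\Delta_i\|_2$ for all $i$. With dots for $t$-derivatives, the second derivative of $P(Z)-P(Z_g)$ is
\[ P'(Z)\ddot Z_h+(P'(Z)-P'(Z_g))\ddot Z_g+P''(Z)\dot Z_h(\dot Z+\dot Z_g)+(P''(Z)-P''(Z_g))\dot Z_g^2. \]
Here $|\dot Z|+|\dot Z_g|\lesssim\delta$ and $|\ddot Z_g|\lesssim\delta^2$, while \eqref{hb} gives
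\[ |Z_h|\lesssim n^{-p/2},\qquad\E|\dot Z_h|\lesssim n^{-p/2}\delta,\qquad\E|\ddot Z_h|\lesssim n^{(1-p)/2}\delta^2. \]
Each of the four terms therefore has expectation $O^*(n^{-p/2}\delta^2)=o(D)$. The rows of $\Delta-V$ have length $\|\Delta_i\|_2^2/2$, so by \eqref{hb} the derivative of $W$ at $U$ in that direction obeys the same bound. Consequently
\[ W(A)=W(U)+\frac d{dt}W(U+tV)\Big|_{t=0}+o(D)+O(n^{-10}). \]

Part (3) now follows from Lemma \ref{Llat} with $\nu=4$, Lemma \ref{Lhad} and \eqref{tau}.

For (2), take $\nu=2$. A nonconstant even monomial of weight zero has at least two factors $R$. So $\av\m(U)$ and $\av\partial_r\m$ are $O(D)$, by \eqref{var}. For positive weight, Lemma \ref{Lmon} applied to $U$ gives $\av\m(U)=\mathsf u+O(D+n^{-3})$, and \eqref{var} gives $\av\partial_r\m=O(\sqrt{D/n})$. The total error is
\[ O^*\big(n^{-p/2}(D+n^{-3})+n^{-(p+1)/2}\sqrt D+n^{-2}\sqrt D\big)+o(D+n^{-3}), \]
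which is $o(D+n^{-3})$ because $p>2$.
\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T3}}
Let $A$ be extremal. It is admissible by Lemma \ref{Lfirst}. Let $M$ attain $\eta_n$ and put $d_n=\eta_n^2/n^4$. Random signs show that $d_n\le1/n$. We compare $A$ with a matrix $A'$ built from $M$.

If $n$ is even, let $A'=M/\sqrt n$. Then $\E S(A')=m_n$, while $\E S(A)\le m_n-c\av e_i$ by Lemma \ref{Lrow}.

If $n$ is odd, all entries of $MM^\top$ are odd, so $d_n\ge1/(2n^2)$. Obtain $A'$ by setting one column of $M$ to zero and dividing by $\sqrt{n-1}$. Then $\E S(A')=m_{n-1}$, while Lemma \ref{Lrow} in dimension $n+1$ gives $\E S(A)\le m_{n+1}-c\av e_i$. Moreover $m_{n+1}-m_{n-1}=O(n^{-2})$. For $p<4$ this holds because $\psi'$ is bounded near zero. For $p\ge4$, Lemma \ref{Lexp} applied to $g$, together with \eqref{hb}, shows that $m_n$ is a fixed polynomial in $1/n$ up to $O^*(n^{-5/2})$.

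In both cases $A'$ is admissible and $D(A')\le Cd_n$. Insert \eqref{master} and Lemma \ref{Lsm}(1) in $F(A)\ge F(A')$. Since $\Omega+\av e_i\ge D/3$, we obtain
\begin{equation}\label{comp} cD(A)\le Cd_n+W(A)-W(A')+o(n^{-3}). \end{equation}
Lemma \ref{Lro}(1) gives $D(A)\le C(d_n+n^{-2-9\eps})$. If $d_n<n^{-2-9\eps}$, then $n$ is even and Lemma \ref{Lro}(2) applies to both matrices. Returning to \eqref{comp}, we conclude in every case that
\[ D(A)\le Cd_n+o(n^{-3}). \]
If $\eta_n>0$, the Gap Lemma gives $d_n\ge1/(2n^3)$. So $D(A)\le Cd_n$, and Theorem \ref{T3} follows from \eqref{dist}.

If $\eta_n=0$, then $D=D(A)=o(n^{-3})$. By Lemma \ref{Lro}(2),
\[ \|HH^\top-nI\|_F^2\le n^4D(U)=o(n). \]
The Gap Lemma forces $H$ to be Hadamard. Now \eqref{master} and Lemmas \ref{Lrow}, \ref{Lsm}(2) and \ref{Lro}(3) give
\[ 0\le F(A)-F(U)\le-cD+Cn^{-7/2}\sqrt D+Cn^{-10}. \]
Hence $D\le Cn^{-7}$ and $F(A)-F(U)\le Cn^{-7}$. By \eqref{dist}, $\|A-U\|_F\le Cn^{-5/2}$. This proves Theorem \ref{T1} and the remaining case of Theorem \ref{T3}. \qed

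\subsection{Proof of Theorem \ref{T2}}
For any Hadamard matrix $H$ we have $\E S(U)=m_n$. So \eqref{master} and Lemmas \ref{Lsm}(2) and \ref{Lro}(3) give
\[ F(U)=\mathsf u-(\kappa_p\gamma^{1/p}+o(1))\,n^{-4}\tau(H). \]
By \eqref{Zsmall}, $F(U)\to\gamma^{1/p}$, and so $\mathsf u\to\gamma^{1/p}$. The expansion follows with $b_{n,p}=n^{1/p}\mathsf u$.

Now let $H$ be the sign pattern of an extremal matrix. By Theorem \ref{T1}, no Hadamard matrix beats it by more than a factor $1+Cn^{-7}$. Hence $\tau(H)\le(1+o(1))\tau_n+Cn^{-3}$. The last term is $o(\tau_n)$ by \eqref{tau}. \qed

\subsection{Proof of Corollary \ref{C2}}
The rows and columns of the Paley matrix of order $n=q+1$ are indexed by the projective line over $\mathbb F_q$. Off the diagonal, its entries are the values of the quadratic character at $\det(x,y)$, for fixed representatives $x,y$ of the points. For four distinct rows, $nT_{ijkl}$ differs by at most $4$ from the character sum of a squarefree binary quartic. Hasse's bound gives $n|T_{ijkl}|\le2\sqrt q+4$. Therefore
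\[ \tau(H)\le\frac{(2\sqrt q+4)^2}{n^2(n-3)}=\frac{4+o(1)}{n^2}, \]
and (1) follows from Theorems \ref{T1} and \ref{T2}.

For a Sylvester matrix every $T_{ijkl}$ is $0$ or $1$, so $\tau=1/(n-3)$. In general, the sum of $T_{ijkl}^4$ over all quadruples is
\[ n(n-1)(n-2)(n-3)\,\tau(H)+3n^2-2n. \]
This sum is multiplicative under Kronecker products. It equals $n^3$ for Sylvester matrices. It is less than $32^3$ for the Paley matrix of order $32$, by the bound above. The product of that matrix with a Sylvester matrix shows that $\tau_n\le(1-c)/n$ for large $n=2^k$. Theorem \ref{T2} now gives (2). \qed

\end{document}
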